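# Safe Policy Improvement with an Iteratively Estimated Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the policy that collected a dataset is unknown, safe batch Reinforcement Learning falls back on its maximum likelihood estimate. We ask what happens when that estimate is deployed, collects the next batch, is estimated in turn, and so on forever. With $N$ trajectories per batch, adding up known one-batch bounds gives nothing after about $N$ batches. We prove that in finite absorbing MDPs the expected total reward changes by only $O(1/N)$ over the entire infinite sequence. The rate is optimal, and the constant is polynomial in the size and horizon of the MDP. The policy itself becomes deterministic, and we identify its limit law: the baseline's product distribution on deterministic policies $\sigma$, reweighted by $\det(I-P^\sigma)$. As a consequence, almost all of the *discounted* value can be lost, however large the batches are. Cutting the logged trajectories at geometric times restores the $O(1/N)$ guarantee in every finite discounted MDP.

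## 1 Introduction

In batch Reinforcement Learning, a baseline policy collects a dataset from which a new policy is trained. Deployed systems go through this cycle many times, and logs may be all that passes from one cycle to the next. Each generation then knows its baseline only through an estimate.

Laroche et al. [7] introduced Safe Policy Improvement with Baseline Bootstrapping (SPIBB), which copies the baseline wherever data are scarce. Simão, Laroche and Tachet des Combes [12] replaced the baseline by its maximum likelihood estimate (MLE). Their bound charges an extra term of order $N^{-1/2}$ for this, and they list sequential batches as future work. For finite-horizon MDPs with time-indexed counts, Rajaraman et al. [9] bounded the expected loss of the MLE by a term of order $(\log N)/N$. Foster et al. [2] analysed maximum likelihood cloning for general policy classes. These results concern one batch, and their sums become vacuous within order $N$ batches.

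Repeated refitting has been studied as structural drift [1] and as model collapse [11]. Suresh et al. [14] give collapse rates for i.i.d. models, and Riis [10] studies $n$-gram models. In that literature the whole generator is refitted. Here only the policy is refitted, while the true environment keeps producing the transitions. The distinction matters. When policy and environment are both estimated, the undiscounted value of the initial state equals the Monte Carlo average and is unbiased [3, 13]. No such identity holds in the true environment. Moreover, the estimated probabilities are biased as soon as states can be revisited [3].

We therefore ask: *what remains of the baseline when its estimate is used as the next baseline, indefinitely?* We give three answers.

1. The expected total reward is preserved up to $O(1/N)$, uniformly in the number of batches (Theorem 1). The cumulative cost of estimation obeys the same bound when SPIBB is run after each batch (Corollary 1).
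2. The policy collapses to a deterministic one, with an explicit determinantal law (Theorem 2).
3. The discounted value is not preserved (Section 4), unless the data are truncated to match the discount (Corollary 2).

## 2 Background

### 2.1 Preliminaries

The MDP has $S$ states, $A\ge2$ actions, an initial state $x_0$, and mean rewards $r(x,a)\in[-1,1]$. Each $P(\cdot|x,a)$ is a sub-probability vector whose missing mass ends the trajectory. Policies are stationary. We assume that **from every state and under every policy, the expected trajectory length is at most $H$.** By Markov's inequality the length then has geometric tails, and its fourth moment is $O(H^4)$.

We write $f\lesssim g$ when $f\le(SAH)^c g$ for an absolute constant $c$. Vector norms are $\ell_1$ norms. Derivatives with respect to a policy are taken along the affine hull of the set of policies.

Let $P^\pi$ be the state transition matrix of $\pi$, and put
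$$G^\pi=(I-P^\pi)^{-1},\qquad d^\pi(x)=G^\pi(x_0,x),\qquad \Gamma(\pi)=\det(I-P^\pi).$$
The probability $h^\pi(x)$ of visiting $x$ satisfies $h^\pi(x)\le d^\pi(x)\le Hh^\pi(x)$. The performance with discount $\gamma$ is $\rho_\gamma(\pi)$, so $\rho_1$ is the expected total reward.

The policy $\pi^{x\to a}$ plays $a$ at $x$ and follows $\pi$ elsewhere. Let $q_{x,a}$ be the probability of never returning to $x$ after playing $a$ there and then following $\pi$. It does not depend on $\pi(\cdot|x)$. Put
$$q_x=\sum_a\pi(a|x)q_{x,a}=\frac1{G^\pi(x,x)},\qquad \kappa_{x,a}=1-\frac{q_{x,a}}{q_x}.$$
Then $\sum_a\pi(a|x)\kappa_{x,a}=0$. Applying the formula for $q_x$ to $\pi^{x\to a}$ gives $q_{x,a}\ge1/H$.

We use the Berry–Esseen theorem and Rosenthal's inequality [4]. The latter says that a martingale $M$ with increments $\xi_t$, started at zero, satisfies $\mathbb EM^4\le C(\mathbb E\langle M\rangle^2+\mathbb E\sum_t\xi_t^4)$.

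### 2.2 Baseline bootstrapping with an estimate

A batch $\mathcal D$ consists of $N$ independent complete trajectories of a policy $\pi$. At visited states the MLE is $N_{\mathcal D}(x,a)/N_{\mathcal D}(x)$. We use two completions at unvisited states: $\check\pi$ is uniform there, as in [12], and $\widehat\pi$ keeps $\pi(\cdot|x)$.

Given an estimated baseline and a threshold $N_\wedge\ge1$, SPIBB keeps the probability of every action seen fewer than $N_\wedge$ times in the batch. At each state it moves all remaining mass to one of the other actions [7, Algorithm 1]. We need nothing else about it.

## 3 Iterated Baseline Estimates

We begin with six auxiliary lemmas. They show that the bias of one batch is at most of order $\Theta/N$, for a quantity $\Theta$ whose expected sum over all batches is bounded.

For a deterministic policy $\sigma$, define
$$\mu_\pi(\sigma)=\frac{\Gamma(\sigma)}{\Gamma(\pi)}\prod_x\pi(\sigma(x)|x).\tag{1}$$
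The first lemma is a form of the well-known rational dependence of values on the policy; see for example [8].

**Lemma 1.** *$\mu_\pi$ is a probability distribution, with $G^\pi=\sum_\sigma\mu_\pi(\sigma)G^\sigma$ and $\rho_1(\pi)=\sum_\sigma\mu_\pi(\sigma)\rho_1(\sigma)$. Moreover,*
$$\Gamma(\pi^{x\to a})=(1-\kappa_{x,a})\Gamma(\pi),\qquad \mu_\pi\{\sigma(x)=a\}=\pi(a|x)\,q_{x,a}/q_x,$$
*and conditioning $\mu_\pi$ on $\sigma(x)=a$ gives $\mu_{\pi^{x\to a}}$.*

*Proof.* The function $t\mapsto\det(I-tP^\pi)$ has no zero on $[0,1]$, so $\Gamma>0$. By Cramer's rule, $\Gamma$, $\Gamma G$ and $\Gamma\rho_1$ are affine in each $\pi(\cdot|x)$. Any such function $f$ satisfies $f(\pi)=\sum_\sigma f(\sigma)\prod_x\pi(\sigma(x)|x)$. This proves the first sentence.

Cramer's rule for $G^\pi(x,x)$ shows that $\Gamma(\pi)$ is $q_x$ times a minor that does not involve $\pi(\cdot|x)$. This gives the formula for $\Gamma(\pi^{x\to a})$. The rest follows from (1). ∎

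Call a function $F$ of the policy **$\lambda$-regular** if it satisfies two conditions.

- **(R1)** $\Gamma F$ is affine in each $\pi(\cdot|x)$.
- **(R2)** For each $\pi$ there are functions $\Psi_{x,a}$, with derivatives of orders $0$ to $3$ bounded by $\lambda$, such that for all $\pi'$,
$$F(\pi')-F(\pi)=\sum_{x,a}d^\pi(x)\big(\pi'(a|x)-\pi(a|x)\big)\Psi_{x,a}(\pi').$$

Given a function $\phi$ of $\ell$ state-action trajectories with $|\phi|\le1$, let $\mathbb E^\pi\phi$ be its mean over $\ell$ independent trajectories of $\pi$. Put $F_\phi(\pi)=\sum_\sigma\mu_\pi(\sigma)\,\mathbb E^\sigma\phi$.

**Lemma 2.** *The functions $\rho_1$ and $\pi\mapsto d^\pi(y)$ are regular with $\lambda\lesssim1$. The function $F_\phi$ is regular with $\lambda\lesssim\ell$.*

*Proof.* (R1) follows from Cramer's rule and (1). For $\rho_1$, (R2) is the performance difference lemma [5], with $\Psi_{x,a}(\pi')$ the action value $Q^{\pi'}(x,a)$. The derivative bounds follow from $\partial G=G(\partial P)G$ and $\|G\|_{\infty\to\infty}\le H$. The function $d^\pi(y)$ is $\rho_1$ for an indicator reward.

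For $F_\phi$ we sample $\sigma$ lazily, using the last-exit idea behind Wilson's algorithm [15]. Generate $\ell$ *main* trajectories, keeping a table of frozen actions that is initially empty. When a main trajectory enters an unfrozen state $x$:

1. Run an *auxiliary* trajectory from $x$, using frozen actions where they exist and fresh draws from $\pi$ elsewhere.
2. Freeze at $x$ the last action that this auxiliary trajectory played at $x$.

Main trajectories always play frozen actions.

Let $\bar\pi$ be $\pi$ overwritten by the current table. Step 2 selects $a$ with probability $\bar\pi(a|x)q_{x,a}/q_x$, with the $q$'s computed under $\bar\pi$. By Lemma 1, the procedure reveals the coordinates of $\sigma\sim\mu_\pi$ as they are needed. The mean of $\phi$ over the main trajectories is therefore $F_\phi(\pi)$.

Given the past, an auxiliary trajectory from $x$ visits $y$ on average $G^{\bar\pi}(x,y)=\sum_\sigma\mu_{\bar\pi}(\sigma)G^\sigma(x,y)$ times. This is also the conditional mean number of visits to $y$ in the rest of the current main trajectory. The main trajectories visit $y$ on average $\ell d^\pi(y)$ times in total, and there are at most $S$ auxiliary trajectories. So the expected number of draws from $\pi(\cdot|y)$ is at most $S\ell d^\pi(y)$.

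Now view the procedure as a countable MDP. Its states are the histories $\omega$ at which a draw is requested, at some state $x(\omega)$, and its only reward is $\phi$, paid at the end. From every $\omega$ and under every $\pi'$, the expected number of remaining draws is at most $SH$. Write $\tilde d$ and $\tilde Q$ for its occupancies and action values. The performance difference lemma gives (R2) with
$$\Psi_{x,a}(\pi')=\frac1{d^\pi(x)}\sum_{\omega:\,x(\omega)=x}\tilde d^\pi(\omega)\,\tilde Q^{\pi'}(\omega,a),$$
and with $\Psi_{x,a}=0$ if $d^\pi(x)=0$. The weights in this expression sum to at most $S\ell$. The derivatives of $\tilde Q$ are bounded as before, with $SH$ in place of $H$. ∎

In the next three lemmas we fix $\pi$ and write $d=d^\pi$ and $h=h^\pi$. For one trajectory, let $T$ be its length and $\nu_x$ its number of visits to $x$. Let $z_{x,a}$ be its number of uses of $(x,a)$ minus $\pi(a|x)\nu_x$. We regard $z_x=(z_{x,a})_a$ and $e_{x,a}=\pi^{x\to a}-\pi$ as directions in policy space supported on state $x$.

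**Lemma 3.** *We have $\mathbb Ez_x=0$ and*
$$\mathbb E[z_xz_y^\top]=\mathbb 1_{x=y}\,d(x)\sum_a\pi(a|x)\,e_{x,a}e_{x,a}^\top,\qquad \mathbb E[\nu_xz_{x,a}]=d(x)\pi(a|x)\kappa_{x,a}.$$
*Also, $\mathbb E[T\nu_x^2]+\mathbb E[\nu_x^4]\lesssim d(x)$.*

*Proof.* The vector $z_x=\sum_t\mathbb 1_{x_t=x}\,e_{x,a_t}$ is a sum of martingale differences. This gives its mean and covariance.

The increment at time $t$ is uncorrelated with the visits up to time $t$. After playing $a'$ at $x$, the expected number of later visits is $(1-q_{x,a'})/q_x$. Hence
$$\mathbb E[\nu_xz_{x,a}]=d(x)\pi(a|x)\,\frac{(1-q_{x,a})-(1-q_x)}{q_x}=d(x)\pi(a|x)\kappa_{x,a}.$$

Let $\tau$ be the number of steps before the first visit to $x$. Then
$$\mathbb E[\tau;\,\nu_x>0]\le\sum_yd(y)\,\mathbb P_y(\text{visit }x)\le H\sum_yh(y)\,\mathbb P_y(\text{visit }x)\le SH\,h(x).$$
The length of the trajectory from that first visit onwards is at least $\nu_x$ and has conditional fourth moment $O(H^4)$. The last claim follows. ∎

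Let $\mathcal U(\pi)$ be the set of states at which $\pi$ is not deterministic. Define
$$n_x=Nd(x),\qquad \theta_x=\min(n_x,1/n_x),\qquad \Theta(\pi)=\sum_{x\in\mathcal U(\pi)}\theta_x,$$
and let $\mathcal B=\{x\in\mathcal U(\pi):n_x>1\}$. The next proof uses the leave-one-out device of Stein's method.

**Lemma 4.** *Let $w$ be a centred function of one trajectory with $|w|\le T+H$, and let $W$ be its sum over the batch. Let $\Phi$ have derivatives of orders $0$ to $3$ bounded by $1$. Then*
$$\Big|\mathbb E[W\Phi(\widehat\pi)]-\sum_{y\in\mathcal B}\frac{\nabla\Phi(\pi)\cdot\mathbb E[wz_y]}{d(y)}\Big|\lesssim\Theta(\pi).$$

*Proof.* **Step 1: the first $N-1$ trajectories.** Let $\widehat\pi^-$, $N_y^-$ and $Z_y^-$ be the estimate, the visit count and the sum of the $z_y$ for these trajectories. Put $\Delta_y^-=\widehat\pi^-(\cdot|y)-\pi(\cdot|y)$, so that $Z_y^-=N_y^-\Delta_y^-$. Outside $\mathcal U(\pi)$, both $z_y$ and $\Delta_y^-$ vanish.

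The count $N_y^-$ dominates a variable $B\sim\mathrm{Bin}(N-1,h(y))$, and $\mathbb E\prod_{i=1}^j(B+i)^{-1}\le(Nh(y))^{-j}$. Thus
$$\mathbb E(1+N_y^-)^{-j}\lesssim\min(1,n_y^{-j}),\qquad j\le4.\tag{2}$$

For $n_y>1$, Lemma 3 and Rosenthal's inequality give $\mathbb E\|Z_y^-\|^2\lesssim n_y$ and $\mathbb E(N_y^--n_y)^4\lesssim n_y^2$. Consider the identity
$$n_y\Delta_y^-=Z_y^--(N_y^--n_y)\Delta_y^-.$$
Since $\|\Delta_y^-\|\le2$, it gives the first bound below. Taking its expectation and applying Cauchy–Schwarz gives the second:
$$\mathbb E\|\Delta_y^-\|^2\lesssim\theta_y,\qquad\|\mathbb E\Delta_y^-\|\lesssim\theta_y.\tag{3}$$
For $n_y\le1$, both bounds follow from $\mathbb P(N_y^->0)\le n_y$.

For $y\in\mathcal B$, put $R_y=n_y/(1+N_y^-)-1$. Cauchy–Schwarz and (2) give $\mathbb ER_y^2\lesssim\theta_y$. With $X=(n_y-1-N_y^-)/n_y$ we have $R_y=X+XR_y$ and $\mathbb EX=(d(y)-1)/n_y$. Hence $|\mathbb ER_y|\lesssim\theta_y$ as well.

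Let $\Xi$ have derivatives of orders $0$ to $2$ that are $\lesssim1$. Write $\delta\Xi=\Xi(\widehat\pi^-)-\Xi(\pi)$. Taylor's formula, (3) and Cauchy–Schwarz yield
$$\big|\mathbb E[(1+R_y)\Xi(\widehat\pi^-)]-\Xi(\pi)\big|=\big|\mathbb E[\delta\Xi]+\Xi(\pi)\mathbb ER_y+\mathbb E[R_y\,\delta\Xi]\big|\lesssim\Theta(\pi).\tag{4}$$

**Step 2: the last trajectory.** Let $w,T,\nu,z$ refer to the last trajectory. By symmetry and independence,
$$\mathbb E[W\Phi(\widehat\pi)]=N\,\mathbb E\big[w\,\big(\Phi(\widehat\pi)-\Phi(\widehat\pi^-)\big)\big].\tag{5}$$
At state $y$, the difference $\widehat\pi-\widehat\pi^-$ is zero if $\nu_y=0$. Otherwise it is
$$\varepsilon_y=\frac{z_y-\nu_y\Delta_y^-}{N_y^-+\nu_y},\qquad\text{with}\quad\|\varepsilon_y\|\le\frac{4\nu_y}{1+N_y^-}.\tag{6}$$
Replacing the denominator of $\varepsilon_y$ by $1+N_y^-$ changes it by at most $4\nu_y^2/(1+N_y^-)^2$.

Expand (5) to first order at $\widehat\pi^-$ and make this replacement. By Lemma 3 and (2), the two errors are
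$$\lesssim\sum_{y\in\mathcal U(\pi)}N\,\mathbb E[T\nu_y^2]\;\mathbb E(1+N_y^-)^{-2}\lesssim\Theta(\pi).$$
The first-order term of a state $y\in\mathcal U(\pi)\setminus\mathcal B$ has size $\lesssim N\,\mathbb E[T\nu_y]\lesssim n_y=\theta_y$. By independence, the term of a state $y\in\mathcal B$ equals $\mathbb E[(1+R_y)\Xi_y(\widehat\pi^-)]$, where
$$\Xi_y(\pi')=\nabla\Phi(\pi')\cdot\Big(\frac{\mathbb E[wz_y]}{d(y)}-\frac{\mathbb E[w\nu_y]}{d(y)}\big(\pi'(\cdot|y)-\pi(\cdot|y)\big)\Big).$$
Both ratios have size $\lesssim1$ by Lemma 3, so (4) finishes the proof. ∎

**Lemma 5 (Bias of one batch).** *If $F$ is $\lambda$-regular, then*
$$|\mathbb EF(\widehat\pi)-F(\pi)|\lesssim\frac{\lambda\,\Theta(\pi)}N,\qquad\mathbb E|F(\check\pi)-F(\widehat\pi)|\lesssim\frac\lambda N.$$

*Proof.* Let $\Delta=\widehat\pi-\pi$. Let $Z_{x,a}$ and $Y_x$ be the batch sums of $z_{x,a}$ and $\nu_x-d(x)$. Then $n_x\Delta_{x,a}=Z_{x,a}-Y_x\Delta_{x,a}$, including when $x$ is unvisited. So (R2) gives
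$$N\big(F(\widehat\pi)-F(\pi)\big)=\sum_{x,a}\Big(Z_{x,a}\,\Psi_{x,a}(\widehat\pi)-Y_x\,\Delta_{x,a}\Psi_{x,a}(\widehat\pi)\Big).\tag{7}$$
Apply Lemma 4 to each of these $2SA$ terms and insert the covariances from Lemma 3. Up to an error $\lesssim\lambda\Theta(\pi)$, the expectation of (7) is
$$\sum_{x\in\mathcal B}\sum_{a'}\pi(a'|x)\Big(\sum_ae_{x,a'}(a)\,\nabla\Psi_{x,a}(\pi)\cdot e_{x,a'}-\kappa_{x,a'}\Psi_{x,a'}(\pi)\Big).\tag{8}$$

We show that (8) vanishes. Fix $x\in\mathcal B$ and $e=e_{x,a'}$. By Lemma 1, $\Gamma(\pi+te)=(1-t\kappa_{x,a'})\Gamma(\pi)$. By (R1), $\Gamma(\pi+te)\,(F(\pi+te)-F(\pi))$ is a constant multiple of $t$. By (R2), the function
$$t\longmapsto(1-t\kappa_{x,a'})\sum_ae(a)\Psi_{x,a}(\pi+te)$$
is therefore constant on $[0,1]$. Differentiating at zero gives
$$\sum_ae(a)\,\nabla\Psi_{x,a}(\pi)\cdot e=\kappa_{x,a'}\Big(\Psi_{x,a'}(\pi)-\sum_a\pi(a|x)\Psi_{x,a}(\pi)\Big).$$
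Since $\sum_{a'}\pi(a'|x)\kappa_{x,a'}=0$, expression (8) is zero. This proves the first bound.

For the second, let $I_y$ indicate that $y$ is unvisited. Applying (R2) at $\widehat\pi$ gives
$$|F(\check\pi)-F(\widehat\pi)|\le2\lambda\sum_yd^{\widehat\pi}(y)I_y.$$
By (7) applied to the occupancy of $y$, we can write $d^{\widehat\pi}(y)$ as $d(y)$ plus $2SA$ terms $W\Phi(\widehat\pi)/N$, where $\Phi$ and its gradient are $\lesssim1$. The first part contributes $d(y)(1-h(y))^N\le H/N$.

Removing the last trajectory changes $I_y$ by at most $\nu_y/(1+N_y^-)$. The argument of (5), together with (6) and (2), thus gives
$$|\mathbb E[W\Phi(\widehat\pi)I_y]|\lesssim\sum_xN\,\mathbb E[T\nu_x]\;\mathbb E(1+N_x^-)^{-1}\lesssim1.\qquad∎$$

The last lemma bounds the total of $\Theta$. Its potential modifies the entropy function that governs absorption times in the Wright–Fisher model [6].

**Lemma 6.** *Start from any policy and iterate $\pi_{k+1}=\widehat\pi_k$ with fresh batches. Then $\mathbb E\sum_k\Theta(\pi_k)\lesssim1$.*

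*Proof.* Fix $(x,a)$ and let $p_k=\pi_k(a|x)$. The values $0$ and $1$ are absorbing. It suffices to bound $\mathbb E\sum_k\theta_x(\pi_k)\mathbb 1_{0<p_k<1}$.

Consider a round before absorption. Condition on the past and on the number $J$ of trajectories that visit $x$. If $J=0$, the policy at $x$ does not change, so suppose $J\ge1$. Mark either $a$ or all the other actions, so that the marked set has probability $p\le1/2$. Let $p'$ be its probability after the round.

By the strong Markov property, the visits to $x$ form an i.i.d. sequence of pairs (marked or not, last in its trajectory or not), stopped at the $J$-th last visit. A visit is last with probability $q=q_x\ge1/H$. The number $V$ of visits is negative binomial with mean $v=J/q$.

Let $L\ge1$ be an absolute constant, chosen below. Call the round *exceptional* if $J\le2L$ or $pv\le L$, and *ordinary* otherwise.

**Exceptional rounds.** If $J\le2L$, then with probability at least $(2H)^{-2L}$ each of the $J$ trajectories makes a single, unmarked visit. If $J>2L$ and $pv\le L$, each makes on average $p/q\le L/J$ marked visits. None occurs at all with probability at least $(1-L/J)^J\ge4^{-L}$. In both cases $p'=0$ with probability at least $(2H)^{-2L}$. The expected number of exceptional rounds is therefore at most $(2H)^{2L}$.

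**Drift in ordinary rounds.** Let $m$ and $m'$ be the probabilities that a last visit and a non-last visit are marked, taking $m'=0$ if $q=1$. Then $m\le\min(1,Hp)$, and
$$p=m'+(m-m')q,\qquad\mathbb E[p'\mid V]=m'+(m-m')J/V.$$
Jensen's inequality and the negative binomial identity $\mathbb E[(J-1)/(V-1)]=q$ give $q\le\mathbb E[J/V]\le qJ/(J-1)$. Hence
$$\mathbb Ep'-p\le\frac{2\min(1,Hp)}v.\tag{9}$$

**Fluctuation in ordinary rounds.** Put $u=p(1-p)\ge p/2$. The variable $Z=V(p'-p)$ is a sum of $J$ i.i.d. centred variables, one per trajectory, each of variance $u/q$. By Rosenthal's inequality, each has fourth moment at most $C(u^2/q^2+u/q)$, with $C$ absolute.

The Berry–Esseen error for $Z/\sqrt{uv}$ is thus $O\big(\sqrt{1/J+1/(uv)}\big)=O(L^{-1/2})$. Chebyshev's inequality gives $\mathbb P(V>2v)\le1/J$. A standard normal variable is below $-1$ with probability more than $0.15$. So for a large enough absolute $L$, the event $\{Z\le-\sqrt{uv},\ V\le2v\}$ has probability at least $1/8$. Therefore
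$$\mathbb E(p-p')_+^2\ge\frac p{64v}.\tag{10}$$

**The potential.** Let $\alpha=512$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$, $\psi(1-p)=\psi(p)$ and
$$\psi'(p)=(p+1/H)^{-\alpha}\log\frac1{2p},\qquad0<p\le\tfrac12.$$
This function is concave and takes values in $[0,H^\alpha]$. On $(0,1/2]$, the function $|\psi''|$ is decreasing, and
$$p|\psi''(p)|=(p+1/H)^{-\alpha}+\frac{\alpha Hp}{1+Hp}\,\psi'(p)\ge2^{-\alpha}+\frac\alpha2\min(1,Hp)\,\psi'(p).$$
Concavity and the monotonicity of $|\psi''|$ give
$$\psi(p')\le\psi(p)+\psi'(p)(p'-p)-\tfrac12|\psi''(p)|\,(p-p')_+^2.$$
By (9) and (10), an ordinary round satisfies $\mathbb E\psi(p')\le\psi(p)-2^{-\alpha-7}/v$. An exceptional round raises $\psi$ by at most $H^\alpha$ and has $1/v\le1$. Summing over rounds gives
$$\mathbb E\sum_k\frac{\mathbb 1\{0<p_k<1,\ J_k\ge1\}}{v_k}\lesssim1.$$

Finally, condition only on $\pi_k$. Then $\mathbb E[J/q]=n_x$ and $\mathbb P(J\ge1)\ge\min(1,n_x)/(2H)$. For $n_x>0$, Cauchy–Schwarz gives
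$$\mathbb E\Big[\frac{\mathbb 1_{J\ge1}}v\Big]\ge\frac{\mathbb P(J\ge1)^2}{n_x}\ge\frac{\theta_x}{4H^2}.\qquad∎$$

### 3.1 Algorithm and analysis

Let $\pi_0=\pi_b$ be the unknown baseline. In round $k$, the policy $\pi_k$ collects a fresh batch in the true environment. We set
$$\pi_1=\check\pi_0,\qquad\pi_{k+1}=\widehat\pi_k\quad(k\ge1).$$
Each state thus uses the MLE from the most recent batch that contains it, and the uniform distribution if there is none. Only the logs are needed, and $\pi_1$ is exactly the estimate of [12].

**Theorem 1 (Estimation errors do not accumulate).** *Almost surely, $\pi_k$ is eventually equal to a policy $\pi_\infty$ that is deterministic at every state it can reach. There is an absolute constant $c$ such that, for every baseline, every $N\ge1$ and every $K\in\{1,2,\dots,\infty\}$,*
$$\big|\mathbb E\rho_1(\pi_K)-\rho_1(\pi_b)\big|\le\frac{(SAH)^c}N.$$

*Proof.* Let $\eta\in(0,1]$ be a lower bound on the positive transition probabilities. Suppose $\pi_k$ can reach $\mathcal U(\pi_k)$. A shortest path to this set uses only deterministic choices, so its endpoint has occupancy at least $\eta^S$. Then $\Theta(\pi_k)\ge\eta^S/(NH)$. By Lemma 6 this happens only finitely often, almost surely. A policy that is deterministic on its reachable states is a fixed point of the update. This proves the first claim.

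Let $F$ be $\lambda$-regular. Both parts of Lemma 5, with $\Theta\le S$, give $|\mathbb EF(\pi_1)-F(\pi_b)|\lesssim\lambda/N$. For later rounds, Lemmas 5 and 6 give
$$\mathbb E\sum_{k\ge1}\big|\mathbb E[F(\pi_{k+1})\mid\pi_k]-F(\pi_k)\big|\lesssim\frac\lambda N\,\mathbb E\sum_{k\ge1}\Theta(\pi_k)\lesssim\frac\lambda N.\tag{11}$$
Telescoping, with bounded convergence when $K=\infty$, we obtain
$$|\mathbb EF(\pi_K)-F(\pi_b)|\lesssim\lambda/N.\tag{12}$$
Take $F=\rho_1$ and apply Lemma 2. ∎

**Theorem 2 (Law of the limit).** *Let $K\in\{1,2,\dots,\infty\}$ and $\ell\ge1$. Compare two experiments:*

- *run $K$ rounds, then draw $\ell$ fresh trajectories from $\pi_K$;*
- *draw a deterministic policy $\sigma$ with probability*
$$\mu_{\pi_b}(\sigma)=\frac{\det(I-P^\sigma)}{\det(I-P^{\pi_b})}\prod_x\pi_b(\sigma(x)|x),$$
*then draw $\ell$ trajectories from $\sigma$.*

*For an absolute constant $c$, the two joint laws of the $\ell$ trajectories are within total variation distance*
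$$(SAH)^c\,\ell\,\Big(\frac1N+\frac NK\Big).$$

*Proof.* Let $|\phi|\le1$. By Lemma 2 and (12), $|\mathbb EF_\phi(\pi_K)-F_\phi(\pi_b)|\lesssim\ell/N$.

Put $U_k=\sum_{x\in\mathcal U(\pi_k)}d^{\pi_k}(x)$. Every $\sigma$ in the support of $\mu_{\pi_K}$ agrees with $\pi_K$ outside $\mathcal U(\pi_K)$. Coupling the trajectories until they enter that set gives
$$|\mathbb E^{\pi_K}\phi-F_\phi(\pi_K)|\le2\ell U_K.$$
Since $U_\infty=0$, it remains to bound $\mathbb EU_K$ for finite $K$.

We always have $d(x)\le NH^2\theta_x$, so Lemma 6 gives $\sum_{k\ge1}\mathbb EU_k\lesssim N$. For $1\le k\le K$ we have $\mathcal U(\pi_K)\subseteq\mathcal U(\pi_k)$. Apply (11) to each occupancy, for the chain started at $\pi_k$. This gives $\mathbb EU_K-\mathbb EU_k\lesssim1/N$. Averaging over $k=1,\dots,K$ yields $\mathbb EU_K\lesssim N/K+1/N$. ∎

The analysis in [12] splits a change of performance into a baseline estimation term and an improvement term. We can now sum the first over all batches.

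**Corollary 1 (Multi-batch SPIBB).** *Let $\widetilde\pi_k$ be the estimate in round $k$, namely $\check\pi_0$ for $k=0$ and $\widehat\pi_k$ afterwards. Let $\pi_{k+1}$ be the output of SPIBB with baseline $\widetilde\pi_k$. Then, uniformly in finite $K$ and in $N_\wedge\ge1$,*
$$\Big|\mathbb E\sum_{k<K}\big(\rho_1(\widetilde\pi_k)-\rho_1(\pi_k)\big)\Big|\lesssim\frac1N.$$

*Proof.* After round $0$, neither estimation nor SPIBB adds a state-action pair to the support of the policy. Whenever SPIBB changes the estimate, it removes at least one pair. So it does this at most $SA$ times after round $0$. Between these times the process follows the chain of Lemma 6. Applying that lemma at the start of each stretch gives $\mathbb E\sum_k\Theta(\pi_k)\lesssim1$. Lemma 5 concludes. ∎

**Corollary 2 (Discounting).** *Let $\gamma<1$.*

1. *For the sequence of Theorem 1,*
$$\Big|\mathbb E\rho_\gamma(\pi_\infty)-\sum_\sigma\mu_{\pi_b}(\sigma)\rho_\gamma(\sigma)\Big|\lesssim\frac1{(1-\gamma)N}.$$
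2. *Take any finite MDP, with no termination assumption. After each step, independently cut each logged trajectory with probability $1-\gamma$ and discard the rest. Then for all $K\le\infty$,*
$$|\mathbb E\rho_\gamma(\pi_K)-\rho_\gamma(\pi_b)|\le\frac1N\Big(\frac{SA}{1-\gamma}\Big)^c.$$

*Proof.* For the first claim, apply Theorem 2 to $\phi=(1-\gamma)\sum_t\gamma^tr(x_t,a_t)$. For the second, the cut trajectories are complete trajectories of the MDP with kernel $\gamma P$. That MDP has horizon at most $1/(1-\gamma)$, and its total reward is $\rho_\gamma$. Apply Theorem 1. ∎

### 3.2 Discussion of Theorems 1 and 2

The MLE favours actions that leave a state for good, because those actions also reduce the denominator $N_{\mathcal D}(x)$. This bias has order $1/N$ per batch and acts for order $N$ batches. Larger batches therefore slow it down without reducing its total effect. The determinant in Theorem 2 measures that effect. In an acyclic MDP all the determinants equal $1$, and the limit law is a product.

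For the total reward, the curvature of the value cancels this bias to first order. That is the vanishing of (8). The discounted value has denominator $\det(I-\gamma P^\pi)$, so it does not satisfy (R1) in general. By Lemma 1 applied to $\gamma P$, the value $\rho_\gamma(\pi_b)$ averages the values $\rho_\gamma(\sigma)$ with the *discounted* determinants as weights. Iterated estimation uses the *undiscounted* ones. The difference between these two averages is the exact limiting loss, or gain.

For a fixed MDP, sufficiently many trajectories identify a deterministic policy on its reachable states with arbitrarily high probability. Theorem 2 thus gives the limit, as $N\to\infty$, of the law of $\pi_\infty$ restricted to those states.

## 4 Examples

### 4.1 Almost all discounted value can be lost

Take one state and two actions. *Stay* pays $1$ and ends the trajectory with probability $\epsilon^2$. *Quit* pays $0$ and ends it surely. The baseline quits with probability $\epsilon$, so
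$$\rho_\gamma(\pi_b)=\frac{1-\epsilon}{1-\gamma(1-\epsilon)(1-\epsilon^2)}\longrightarrow\frac1{1-\gamma}\qquad(\epsilon\to0).$$
On the other hand,
$$\mu_{\pi_b}(\text{stay})=\frac{(1-\epsilon)\epsilon^2}{\epsilon+(1-\epsilon)\epsilon^2}\le\epsilon.$$
For fixed $\epsilon$, the final policy quits immediately with probability at least $1-\epsilon-O(1/N)$. Consequently $\limsup_{N\to\infty}\mathbb E\rho_\gamma(\pi_\infty)\le\epsilon/(1-\gamma)$.

The expected total reward is still preserved, because the rare policy that stays collects $\epsilon^{-2}$. So Theorem 1 has no high-probability analogue.

### 4.2 The rate $1/N$ is optimal

Let $N\ge2$. Under either of two actions, $x_0$ pays nothing and leads to $y$ with probability $1/N$; otherwise the trajectory ends. At $y$ the two actions pay $1$ and $0$ and end the trajectory. The baseline plays the first.

The first batch misses $y$ with probability at least $1/4$. On that event, the probability of the good action is afterwards a martingale started at $1/2$. The expected loss is therefore at least $1/(8N)$ for every $K\ge1$. This is the missing-mass obstruction of [9].

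### 4.3 Old estimates must be kept at unvisited states

In the previous example, let $y$ be reached with probability $1/2$. Suppose the policy at $y$ were reset to uniform whenever a batch misses $y$. Such a batch eventually occurs almost surely. The expected performance then tends to $1/4$ for every $N$, whereas the baseline achieves $1/2$.

## 5 Conclusion

In its dependence on $N$, estimating a baseline infinitely many times costs no more expected total reward than estimating it once. The baseline's randomness disappears, and the surviving deterministic policy follows a determinantal law that the discount does not influence. A discounted objective is protected when the data are truncated at the same discount.

Three limitations remain. The exponent $c$ produced by the proof is large, and we have not determined the optimal dependence on $S$, $A$ and $H$. Without truncation, the analysis requires every policy to terminate. Finally, Corollary 1 controls only the estimation term, so the improvement steps need their own guarantee.
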